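# Berry–Esseen Bounds and a Mixing Threshold for Weighted Averages of Longitudinal Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-dimensional kernel weighted averages, with bandwidth $h$, of $n$ dependent curves observed $N$ times each. We assume that $Nh$ is bounded, that a moment of order $p>2$ exists, and that the strong mixing coefficients are $O(j^{-a})$ for some $a>0$. Put $m=nN(N-1)h^2$ and $\gamma=p(a+1)/(a+p)$. If the observation times are conditionally independent given the subjects, with bounded densities, and the variance is nondegenerate, the error of normal approximation over convex sets is at most of order
$$m^{-(\min(p,3)-2)/2}+n^{1-\gamma}m^{\gamma/2},$$
with an extra logarithm when $\gamma\in\{2,3\}$. Apart from that logarithm, this quantity, capped at one, is the exact worst-case order. For i.i.d. times that may depend on the curves, with $Nh\to0$, $m\to\infty$ and a convergent variance, we prove asymptotic normality whenever $n^{1-g}m^{g/2}\to0$ for some $g<\gamma$. The exponent $\gamma$ is optimal in the range $\gamma<2$.

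**Keywords:** longitudinal data, strong mixing, kernel averages, covariance estimation, Berry–Esseen bound

## 1. Introduction

This paper examines when kernel weighted averages of dependent longitudinal data are asymptotically normal, and how accurate the normal approximation is. Kernel estimators of a covariance function and of its derivatives are smooth functions of such averages.

Yao (2007) proved their asymptotic normality for independent subjects. Soro, Hili & Diagana (2018, Theorems 2–4) stated the corresponding results for strongly mixing subjects, under a summability condition and without a rate; see also Soro, Hili & Niang (2017). For independent subjects, Zhang & Wang (2016) covered sparse and dense designs together. Cai, Li & Hu (2026) obtained simultaneous Gaussian approximations for spline covariance estimators and left serial dependence for future work. Rubín & Panaretos (2020) gave consistency rates for sparsely observed functional time series.

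The closest quantitative results known to us concern other statistics. Jirak (2016) obtained optimal Berry–Esseen rates for sums of Bernoulli shifts under a coupling condition. For kernel density estimators with $\alpha(j)=O(j^{-a})$, $a>2$, Kuffner, Lee & Young (2019) gave an error bound of order larger than $(nh)^{-1/4}$. Under exponential mixing their bound is $(nh)^{-1/2}+h\log n$.

In this paper, every exponent $a>0$ is allowed, so the covariances between subjects need not be summable. We assume throughout that $Nh$ is bounded and that a moment of order $p>2$ exists.

Theorem 1 gives asymptotic normality for the i.i.d. times of Soro et al. (2018), when $Nh\to0$, under a weaker mixing condition. Theorem 2, the main result, is a Berry–Esseen bound over convex sets. It requires a nondegenerate variance and conditionally independent times, which may be informative and serially dependent. Theorem 3 gives a matching worst-case lower bound, up to a logarithm at two critical exponents. Theorem 4 extends the upper bounds to smooth functions of the averages.

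For fixed $N$, $h\asymp n^{-1/6}$ and $p\ge3$, the mixing conditions compare as follows.

| Conclusion | Mixing exponent | Case $p=4$ |
|---|---|---|
| Normality, Soro et al. (2018) | $a>2(p-1)/(p-2)$ | $a>3$ |
| Normality, Theorem 1 | $a>p/(2p-3)$ | $a>4/5$ |
| Error $O(n^{-1/3})$, as for independent subjects, Theorem 2 | $a>p/(p-2)$ | $a>2$ |

Neither of the last two thresholds can be lowered.

Several ideas come from earlier work. Longla & Peligrad (2018) conditioned on dependent responses in order to exploit an independent design, and obtained a central limit theorem without a rate. The exponent $\gamma$ appears in the strong laws of Rio (1995b). Our Lemma 2 adapts the Lindeberg method of Rio (1995a). Counterexamples built on rare long excursions are classical; see Doukhan, Massart & Rio (1994). The main step here is to treat the conditional mean and the conditional covariance as a single mixing sum, of which the conditional Gaussian probability is a smooth function.

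Section 2 sets out the model and the assumptions. Section 3 contains the results and their proofs.

## 2. Model and Some Assumptions

The observations are
$$U_{ir}=X_i(T_{ir})+\epsilon_{ir},\qquad 1\le i\le n,\quad 1\le r\le N,$$
with $n,N\ge2$. Fix a point $t=(t_1,t_2)$, a measurable function $\psi:\mathbb R^4\to\mathbb R^L$ and a multi-index $\lambda$. Put
$$\Gamma_{irs}=\psi(T_{ir},T_{is},U_{ir},U_{is})\,K\Big(\frac{t_1-T_{ir}}h,\frac{t_2-T_{is}}h\Big),\qquad Y_i=\sum_{r\ne s}\Gamma_{irs},$$
$$q=N(N-1)h^2,\qquad m=nq,\qquad \delta=\frac{\sqrt m}{n}=\frac q{\sqrt m},\qquad b_n=\sqrt m\,h^{|\lambda|}.$$
The vector of weighted averages and its normalized version are
$$\hat\Theta_n=\frac1{nN(N-1)h^{|\lambda|+2}}\sum_{i=1}^nY_i,\qquad W_n=b_n(\hat\Theta_n-\mathbb E\hat\Theta_n)=\frac1{\sqrt m}\sum_{i=1}^n(Y_i-\mathbb EY_i).$$
Let $\tilde\Gamma_{irs}=\Gamma_{irs}+\Gamma_{isr}$ and $V_h=(2h^2)^{-1}\mathbb E\,\tilde\Gamma_{112}\tilde\Gamma_{112}^T$.

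For a strictly stationary sequence, $\alpha(j)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$, where $E$ depends on the indices $\le0$ and $E'$ on the indices $\ge j$. Fix $A\ge1$, $a>0$ and $p>2$.

**(H1)** $K$ is bounded, measurable and zero outside $[-1,1]^2$. Moreover $Nh\le A$ and $h\le1/(16A)$.

**(H2)** The vectors $(T_{ir},T_{is},U_{ir},U_{is})$, $r\neq s$, have a common law, and $\mathbb E|\Gamma_{112}|^p\le Ah^2$.

**(H3)** The times $T_{ir}$ are i.i.d. with a density bounded by $A$. The records $(T_{ir},U_{ir})_{r\le N}$, $i\in\mathbb Z$, are strictly stationary with $\alpha(j)\le Aj^{-a}$.

**(H4)** There is a strictly stationary sequence $(Z_i)$ with $\alpha(j)\le Aj^{-a}$ such that $X_i(\cdot)=x(Z_i,\cdot)$ and $\epsilon_{ir}=e_r(Z_i)$ for measurable maps $x,e_r$. Given $\mathcal Z=\sigma(Z_i:i\in\mathbb Z)$, the times are independent, and $T_{ir}$ has a density $f(\cdot\mid Z_i)\le A$.

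**(H5)** $V_h\ge A^{-1}\mathrm{Id}$.

**(H6)** Near $t$, the measure $E\mapsto\mathbb E[\psi(T_{11},T_{12},U_{11},U_{12})\mathbf 1\{(T_{11},T_{12})\in E\}]$ has a density $\mu$ of class $C^k$, $k>|\lambda|$, which does not depend on $n$. For $|l|<k$, the integral $\int v^lK(v)\,dv$ equals $(-1)^{|\lambda|}\lambda!$ if $l=\lambda$, and zero otherwise.

Define
$$\gamma=\frac{p(a+1)}{a+p},\qquad \kappa=\min(p,3)-2,\qquad \rho_n=m^{-\kappa/2}+n\delta^\gamma. \tag{1}$$
Let $\rho_n^*=\rho_n$ if $\gamma\notin\{2,3\}$, and $\rho_n^*=m^{-\kappa/2}+n\delta^\gamma\log n$ otherwise. Note that $1<\gamma<1+a$, and that $\gamma>2$ if and only if $a>p/(p-2)$.

**Comments on the assumptions.** Assumptions (H3) and (H4) are alternatives. The first is the design of Soro et al. (2018), and it does not require the times to be independent of the curves. The second includes i.i.d. times independent of a mixing sequence of curves and errors.

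The moment bound in (H2) is the one that Soro et al. use with Davydov's inequality, for $\lambda=0$. Their mixing condition is $\sum_j j^b\alpha(j)^{1-2/p}<\infty$ for some $b>1-2/p$. By monotonicity it implies ours with some $a>2(p-1)/(p-2)$, and hence $\gamma>2$.

If $t_1\ne t_2$, if $g_1$ is the joint density in (H2), and if $s\mapsto\int\psi\psi^Tg_1(s,u)\,du$ is continuous at $t$, then $V_h$ tends to the usual matrix $V=\|K\|_2^2\int\psi\psi^Tg_1(t,u)\,du$.

The powers of $h$ printed in Soro et al. (2018) are not mutually consistent, so we use the normalization of Yao (2007). The limit variance $V$ also requires $Nh\to0$ in general, as (19) below shows. Assumption (H1) does not limit the growth of $N$: for dense designs, $h\asymp1/N$ gives $m\asymp n$. We do not treat $Nh\to\infty$, where $b_n$ is no longer the right normalization.

## 3. Main Results: Asymptotic Normality and Its Rate

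Norms $|\cdot|$ of vectors and matrices are Euclidean. Constants $C,c>0$ depend only on $A,a,p,L$ and on auxiliary exponents, unless stated otherwise. We use three published inequalities.

* **Rio (1993).** Let $Q_\xi(u)=\inf\{x\ge0:\mathbb P(|\xi|>x)\le u\}$. If the mixing coefficient between real variables $\xi$ and $\eta$ is at most $\alpha$, then
$$|\mathrm{Cov}(\xi,\eta)|\le4\int_0^\alpha Q_\xi Q_\eta\,du\le4\alpha^{1-2/p'}\|\xi\|_{p'}\|\eta\|_{p'}\qquad(p'>2).\tag{2}$$
* **Volkonskii & Rozanov (1959).** If complex variables $\xi_1,\dots,\xi_J$ of modulus at most one depend on successive blocks separated by at least $v$ indices, then $|\mathbb E\prod\xi_j-\prod\mathbb E\xi_j|\le16J\alpha(v)$.
* **Bentkus (2005).** If independent centred vectors $\xi_i\in\mathbb R^L$ have a sum with covariance $\mathrm{Id}$, then the law of the sum and $\mathcal N(0,\mathrm{Id})$ differ on convex Borel sets by at most $CL^{1/4}\sum\mathbb E|\xi_i|^3$.

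### 3.1 Moments of Kernel Averages

Let $I_{irs}=\mathbf 1\{|T_{ir}-t_1|\le h,\ |T_{is}-t_2|\le h\}$ and $\nu_i=\sum_{r\ne s}I_{irs}$.

**Lemma 1** *Assume (H1) and (H2).*

*(a) Under (H3), if $1\le p'<p$ and $J$ is a set of indices with $|J|q\le A^2$, then $\mathbb E(\sum_{i\in J}|Y_i|)^{p'}\le C|J|q$.*

*(b) Under (H4), $\|\mathbb E(|Y_1|^u\mid Z_1)\|_{p/u}\le Cq$ for $1\le u\le p$.*

*(c) Under (H3) or (H4), $|q^{-1}\mathrm{Cov}\,Y_1-V_h|\le C(Nh)^{1-2/p}$.*

*(d) Under (H4), $\mathbb E\,\mathrm{Cov}(Y_1\mid Z_1)\ge qV_h/2$.*

**Proof.** Fix $i$ and $r\ne s$. Let $B$ count the other $N-2$ times of subject $i$ that lie within $h$ of $t_1$ or $t_2$. Given $T_{ir},T_{is}$, and also $Z_i$ under (H4), the variable $B$ is binomial with success probability at most $4Ah$. Its conditional moment of order $j\ge1$ is therefore at most $C_jNh$. Also $\nu_i\le(2+B)^2$, and $I_{irs}=1$ has probability at most $4A^2h^2$, conditionally on $Z_i$ under (H4). Hence $\mathbb E(I_{irs}\nu_i^j)\le C_jh^2$ and $\mathbb E\nu_i^j\le C_jq$.

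(a) The $\nu_i$ are independent. Put $\nu_J=\sum_{i\in J}\nu_i$. Expanding integer powers gives
$$\mathbb E\nu_J^j\le C_j|J|q,\qquad \mathbb E(I_{irs}\nu_J^j)\le C_jh^2.\tag{3}$$
At most $\nu_J$ of the terms $\Gamma_{irs}$, $i\in J$, are nonzero, so
$$\Big(\sum_{i\in J}|Y_i|\Big)^{p'}\le\sum_{i\in J}\sum_{r\ne s}\nu_J^{p'-1}|\Gamma_{irs}|^{p'}.$$
By Hölder's inequality, (H2) and (3), each term has expectation at most $Ch^2$.

(b) Given $Z_1$, the variables $\Gamma_{1rs}$ and $B$ are independent. Hence
$$\mathbb E(|Y_1|^u\mid Z_1)\le C\sum_{r\ne s}\mathbb E(|\Gamma_{1rs}|^u\mid Z_1)\le Ch^{2-2u/p}\sum_{r\ne s}\mathbb E(|\Gamma_{1rs}|^p\mid Z_1)^{u/p}.$$
Take the $L^{p/u}$ norm and use (H2).

(c) In the expansion of $\mathbb EY_1Y_1^T$ with $Y_1=\sum_{r<s}\tilde\Gamma_{1rs}$, the diagonal terms sum to $qV_h$. For a given pair $\{r,s\}$, at most $2B^2$ other pairs have a nonzero term. By $2xy\le x^2+y^2$ and Hölder's inequality, the off-diagonal terms contribute at most
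$$\sum_{r<s}\mathbb E\big(2B^2|\tilde\Gamma_{1rs}|^2\big)\le CN^2(h^2)^{2/p}(h^2\cdot Nh)^{1-2/p}\le Cq(Nh)^{1-2/p}.$$
Finally $|\mathbb EY_1|^2\le Cq^2$ by (a) or (b), and $q\le(Nh)^2$.

(d) Fix a vector $x$ and put $G_{rs}=x\cdot\tilde\Gamma_{1rs}$. In this paragraph all expectations are conditional on $Z_1$. Keeping only the second-order terms of the orthogonal Hoeffding decomposition gives
$$\mathrm{Var}(x\cdot Y_1)\ge\sum_{r<s}\Big\{\mathbb EG_{rs}^2-\mathbb E\big[\mathbb E(G_{rs}\mid T_{1r})^2\big]-\mathbb E\big[\mathbb E(G_{rs}\mid T_{1s})^2\big]\Big\}.$$
The variable $G_{rs}$ vanishes unless each of its two times is within $h$ of $t_1$ or $t_2$. By the Cauchy–Schwarz inequality, each subtracted term is at most $4Ah\,\mathbb EG_{rs}^2\le\frac14\mathbb EG_{rs}^2$. Now integrate over $Z_1$. □

### 3.2 Asymptotic Normality of Kernel Averages

**Theorem 1** *Assume (H1)–(H3), $m\to\infty$, $Nh\to0$ and $V_h\to V$. If $n\delta^g\to0$ for some $g<\gamma$, then*
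$$W_n\xrightarrow{\mathcal D}\mathcal N(0,V).$$

Since $n\delta^2=q\to0$, the condition on $\delta$ is automatic when $\gamma>2$. In particular, it follows from the mixing assumption of Soro et al. (2018).

**Proof.** We use Bernstein's blocks. The variance of the whole sum may diverge, so we only estimate variances of single blocks.

• **Block lengths.** Choose $p'\in(2,p)$ such that $\gamma'=p'(a+1)/(a+p')$ satisfies $\gamma'>g$ and $\gamma'\ne2$. Since $\delta\to0$, we have $n\delta^{\gamma'}\to0$. Put $a'=a(1-2/p')$ and $v_n=\lceil n^{1/(1+a)}\rceil$. Then $\delta v_n\to0$, because $\gamma'<1+a$.

We also have $q\sum_{j\le v_n}j^{-a'}\to0$. If $\gamma'>2$, this holds because $a'>1$. If $\gamma'<2$, the expression is at most $Cqv_n^{1-a'}\le C(n\delta^{\gamma'})^{2/\gamma'}$. We can thus choose integers $u_n$, with $u_n/v_n\to\infty$ slowly enough, such that
$$\delta u_n\to0,\qquad \varepsilon_n:=q\sum_{j\le2u_n}j^{-a'}\to0.\tag{4}$$
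In particular $u_n/n=\delta u_n/\sqrt m\to0$.

• **Covariance of a block.** Let $\varphi:\mathbb R^L\to\mathbb R^L$ satisfy $|\varphi(y)|\le|y|$. We claim that, uniformly in $1\le l\le2u_n$,
$$\mathrm{Cov}\sum_{i\le l}\varphi(Y_i)=l\,\mathrm{Cov}\,\varphi(Y_1)+o(lq).\tag{5}$$
Fix $x\in(0,1/8)$ and put $b=\lceil x/q\rceil$, so that $x\le bq\le2x$ for large $n$. Cut $\{1,\dots,l\}$ into cells of length $b$, the last possibly shorter.

Put $D_i=\sum_{0<|i'-i|<2b}\nu_{i'}$, which is independent of $\nu_i$. We have $2|Y_i||Y_{i'}|\le|Y_i|^2\nu_{i'}+|Y_{i'}|^2\nu_i$. By Lemma 1(a), (3) and Hölder's inequality, distinct indices in the same or adjacent cells contribute at most
$$\sum_{i\le l}\mathbb E(|Y_i|^2D_i)+Clbq^2\le Clq^{2/p'}(qx)^{1-2/p'}+Clqx\le Clq\,x^{1-2/p'}.$$
Nonadjacent cells exist only if $l>2b$. By (2) and Lemma 1(a), they contribute at most
$$C\frac lb\,x^{2/p'}\sum_{1\le j\le2u_n/b}(jb)^{-a'}\le Clq\,x^{2/p'-2}\varepsilon_n.$$
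Letting $n\to\infty$ and then $x\to0$ proves (5).

• **Reduction to independent blocks.** Split $W_n$ into $J=\lfloor n/(u_n+v_n)\rfloor$ large blocks of length $u_n$, alternating with $J$ small blocks of length $v_n$, and a remainder. By (5), the remainder has second moment $O(u_n/n)$.

Since $J\alpha(v_n)\le Av_n/u_n\to0$, the Volkonskii–Rozanov inequality applies separately to the large blocks and to the small blocks. In each case the characteristic function of the sum changes by $o(1)$ when the blocks are replaced by independent copies. The independent small blocks have total variance $O(v_n/u_n)$, so the sum of the original small blocks tends to zero in probability. The independent large blocks have total covariance $V+o(1)$, by (5) and Lemma 1(c).

• **Lindeberg's condition.** Write a large block as $B'+B''$, where $B'$ is formed from the centred variables $Y_i\mathbf 1\{|Y_i|\le\tau\}$. By (5) and Lemma 1(a), $\limsup J\,\mathbb E|B''|^2\le C\tau^{2-p'}$.

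Let $\bar\nu$ be the centred number of indices of the block with $\nu_i>0$. It is a centred binomial variable, so $\mathbb E\bar\nu^4\le C(u_nq+u_n^2q^2)$. Also $|B'|\le\tau|\bar\nu|/\sqrt m+C\tau\delta u_n$. For fixed $\varepsilon,\tau$ and large $n$, (4) gives
$$J\,\mathbb E|B'|^2\mathbf 1\{|B'|>\varepsilon\}\le \frac{(2\tau)^4J\,\mathbb E\bar\nu^4}{\varepsilon^2m^2}=O\Big(\frac1m+\frac{u_n}n\Big).$$
Finally,
$$|B'+B''|^2\mathbf 1\{|B'+B''|>2\varepsilon\}\le4|B'|^2\mathbf 1\{|B'|>\varepsilon\}+4|B''|^2.$$
Letting $n\to\infty$ and then $\tau\to\infty$ proves Lindeberg's condition. □

### 3.3 Rate of Normal Approximation

We first need a bound for smooth functions of a mixing sum.

**Lemma 2** *Let $(\zeta_i)$ be a centred, strictly stationary sequence in $\mathbb R^d$ with $\alpha(j)\le Aj^{-a}$ and $\|\zeta_0\|_p\le A\delta$, where $1/n\le\delta\le1$. Put $S_n=\sum_{i=1}^n\zeta_i$. Let $e_n=n\delta^{\min(\gamma,3)}$, multiplied by $\log n$ if $\gamma\in\{2,3\}$. Let $\Omega_n=0$ if $\gamma\le2$, and $\Omega_n=\mathrm{Cov}\,S_n$ if $\gamma>2$.*

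*Then $|\Omega_n|\le Cn\delta^2$. If $F\in C^3$ and its derivatives up to order three are bounded by one, and $G\sim\mathcal N(0,\Omega)$ with $\Omega$ possibly singular, then*
$$|\mathbb EF(S_n)-\mathbb EF(G)|\le C\big(e_n+\delta+|\Omega-\Omega_n|\big).$$
*The constants depend on $A,a,p,d$.*

**Proof.** • **Truncation.** Put $\ell=\lceil\delta^{-p/(a+p)}\rceil$ and $u_0=\ell^{-a}$. Then $\ell\le\min(n,2/\delta)$. For $l=1,2,3$, the number $1-(l-1)/a-l/p$ has the sign of $\gamma-l$, and
$$\delta^lu_0^{1-(l-1)/a-l/p}=(\delta\ell^{1+a/p})^l\,\ell^{-1-a}\asymp\delta^\gamma.\tag{6}$$
Let $\zeta_i'$ be the centred version of $\zeta_i\mathbf 1\{|\zeta_i|\le\delta u_0^{-1/p}\}$. Let $S_i'$ be the partial sums, with $S_i'=0$ for $i\le0$. By (6), $\mathbb E|S_n-S_n'|\le Cn\delta u_0^{1-1/p}\le Cn\delta^\gamma$.

The quantile function of $|\zeta_0'|$ is at most $Q(u)=C\delta(u\vee u_0)^{-1/p}$. Put $\alpha_0=1$, $\alpha_j=\min(1,Aj^{-a})$ and $\mathcal I_l(j)=\int_0^{\alpha_j}Q^l\,du$. A product $|\zeta'_i||\zeta'_{i'}|$ has quantile function at most $Q(u/2)^2\le CQ(u)^2$. So (2) bounds each covariance below by $C\mathcal I_l(j)$, where $j$ is the gap and $l$ is the total number of factors $\zeta'$.

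At most $C(u\vee u_0)^{-1/a}$ indices $0\le j\le\ell$ satisfy $\alpha_j>u$. Together with (6), this gives $\mathcal I_1(\ell)+\ell\,\mathcal I_2(\ell)\le C\delta^\gamma$ and, for $l=2,3$,
$$\sum_{j=0}^\ell(j+1)^{l-2}\mathcal I_l(j)\le C\delta^l\int_0^1(u\vee u_0)^{-(l-1)/a-l/p}du\le C\delta^{\min(\gamma,l)},\tag{7}$$
with an additional factor $\log n$ when $\gamma=l$.

• **One step.** Let $f$ satisfy the same bounds as $F$. Put $R_j'=\mathbb E\zeta_0'\zeta_j'^T$, $\ell_i=\min(\ell,i-1)$ and $\Omega^{(i)}=\sum_{|j|\le\ell_i}R_j'$. We claim that
$$\mathbb Ef(S_i')-\mathbb Ef(S_{i-1}')=\tfrac12\big\langle\mathbb E\nabla^2f(S_{i-1}'),\Omega^{(i)}\big\rangle+O(e_n/n).\tag{8}$$
Put $\mathcal T_j=\mathbb E\,\nabla^2f(S'_{i-j-1})[\zeta'_{i-j},\zeta'_i]$. By Taylor's formula, the left side of (8) equals $\mathbb E\nabla f(S_{i-1}')\cdot\zeta_i'+\frac12\mathcal T_0+O(\mathcal I_3(0))$. Write
$$\nabla f(S'_{i-1})=\nabla f(S'_{i-1-\ell_i})+\sum_{j=1}^{\ell_i}\big\{\nabla f(S'_{i-j})-\nabla f(S'_{i-j-1})\big\}.$$
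The first term contributes zero if $\ell_i=i-1$, and $O(\mathcal I_1(\ell))$ otherwise. The $j$-th difference is $\nabla^2f(S'_{i-j-1})\zeta'_{i-j}$ plus a remainder that is bounded by $C|\zeta'_{i-j}|^2$ and depends on indices $\le i-j$. It contributes $\mathcal T_j+O(\mathcal I_3(j))$.

Next, for $0\le j\le\ell_i$, write
$$\nabla^2f(S'_{i-j-1})=\nabla^2f(S'_{i-j-\ell-1})+\sum_{l=1}^\ell D_l,\qquad D_l=\nabla^2f(S'_{i-j-l})-\nabla^2f(S'_{i-j-l-1}),$$
where $|D_l|\le C|\zeta'_{i-j-l}|$. The covariance of the first term with $\zeta'_{i-j}\zeta_i'^T$ is $O(\mathcal I_2(\ell))$. The covariance of $D_l$ with it is $O(\mathcal I_3(j\vee l))$. For $l\ge j$, this follows from the gap $l$. For $l<j$, bound the expectation of the product by using the gap $j$ before the centred factor $\zeta_i'$, and note that
$$|\mathbb ED_l|\,|R_j'|\le C\delta\,\mathcal I_2(j)\le C\mathcal I_3(j).$$
Similarly, replacing $\mathbb E\nabla^2f(S'_{i-j-1})$ by $\mathbb E\nabla^2f(S'_{i-1})$ in its product with $R_j'$ costs at most $Cj\,\mathcal I_3(j)$. The total error is at most
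$$C\Big\{\mathcal I_1(\ell)+\ell\,\mathcal I_2(\ell)+\sum_{j=0}^\ell(j+1)\mathcal I_3(j)\Big\}\le Ce_n/n,$$
which proves (8).

• **Covariances.** We show that
$$\sum_{i=1}^n|\Omega^{(i)}-\Omega_n/n|\le C(e_n+\delta).\tag{9}$$
If $\gamma\le2$, this is (7) with $l=2$. If $\gamma>2$, put $R_j=\mathbb E\zeta_0\zeta_j^T$. By (2),
$$\sum_j|R_j|\le C\delta^2\int_0^1u^{-1/a-2/p}du\le C\delta^2,$$
so $|\Omega_n|\le Cn\delta^2$. Up to an additive constant, $\zeta_i-\zeta_i'$ is bounded by $|\zeta_i|$ and vanishes outside an event of probability $Cu_0$. By (2) and (6),
$$\sum_j|R_j-R_j'|+\sum_{|j|>\ell}|R_j|\le C\delta^2\int_0^{Cu_0}u^{-1/a-2/p}du\le C\delta^\gamma.$$
Hence $\sum_i|\Omega^{(i)}-\sum_jR_j|$ and $|\Omega_n-n\sum_jR_j|$ are both at most $C(n\delta^\gamma+\ell\delta^2)$. This proves (9).

• **Replacement.** Since $F$ is bounded, we may assume $|\Omega-\Omega_n|\le1$. Let $G_1,\dots,G_n$ be independent $\mathcal N(0,\Omega/n)$ vectors, independent of $(\zeta_i)$, and put $F_i(x)=\mathbb EF(x+G_{i+1}+\dots+G_n)$. Then
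$$\mathbb EF(S_n')-\mathbb EF(G)=\sum_{i=1}^n\big\{\mathbb EF_i(S_i')-\mathbb EF_i(S_{i-1}'+G_i)\big\}.$$
Apply (8) with $f=F_i$, expand the Gaussian step to second order, and use (9). The Gaussian remainders sum to at most $Cn(|\Omega|/n)^{3/2}\le C(n\delta^3+|\Omega-\Omega_n|)$. □

We can now prove the main result. Put
$$\Sigma_n=q^{-1}\mathrm{Cov}\,Y_1\quad\text{if }\gamma\le2,\qquad \Sigma_n=\mathrm{Cov}\,W_n\quad\text{if }\gamma>2.$$
In the first case, $\Sigma_n$ is the covariance that $W_n$ would have for independent subjects.

**Theorem 2** *Assume (H1), (H2), (H4) and (H5). Then $c\,\mathrm{Id}\le\Sigma_n\le C\,\mathrm{Id}$, and*
$$\sup_E\big|\mathbb P(W_n\in E)-\mathcal N(0,\Sigma_n)(E)\big|\le C\rho_n^*,\tag{10}$$
*where $E$ ranges over the convex Borel subsets of $\mathbb R^L$. The constants depend only on $A,a,p,L$.*

**Proof.** Put
$$\Sigma^0=q^{-1}\mathbb E\,\mathrm{Cov}(Y_1\mid Z_1),\qquad \xi_i=m^{-1/2}\{\mathbb E(Y_i\mid Z_i)-\mathbb EY_i\},\qquad S^\xi=\sum_{i=1}^n\xi_i.$$
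Lemma 1(b,d) gives $(2A)^{-1}\mathrm{Id}\le\Sigma^0\le C\,\mathrm{Id}$ and $\|\xi_i\|_p\le C\delta$. Moreover,
$$q^{-1}\mathrm{Cov}\,Y_1=\Sigma^0+n\,\mathrm{Cov}\,\xi_1,\qquad \mathrm{Cov}\,W_n=\Sigma^0+\mathrm{Cov}\,S^\xi.\tag{11}$$
Using (2) when $\gamma>2$, we obtain in both cases
$$\Sigma_n\ge\Sigma^0,\qquad|\Sigma_n-\Sigma^0|\le Cn\delta^2=Cq.\tag{12}$$
This proves the bounds on $\Sigma_n$. Inequality (10) is trivial for bounded $m$, so assume $m\ge A^4$. Then $1/n\le\delta\le1$.

• **Conditional mean and covariance.** Put $Y_i'=Y_i\mathbf 1\{|Y_i|\le\sqrt m\}$ and $W'=m^{-1/2}\sum(Y_i'-\mathbb EY_i)$. Since $\mathbb E|Y_1|^p\le Cq$, we have $\mathbb P(W'\ne W_n)\le Cm^{1-p/2}$. Define
$$\eta_i=m^{-1}\{\mathrm{Cov}(Y_i'\mid Z_i)-\mathbb E\,\mathrm{Cov}(Y_i'\mid Z_i)\},\qquad S^\eta=\sum_{i=1}^n\eta_i.$$
Since $|Y_i'|^2\le\min(\sqrt m\,|Y_i|,|Y_i|^2)$, Lemma 1(b) gives
$$\|\eta_i\|_p\le C\delta,\qquad\|\eta_i\|_{p/2}\le C/n.\tag{13}$$
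Given $\mathcal Z$, the $Y_i'$ are independent, and $W'$ has mean $S^\xi+\Delta_1$ and covariance $\Sigma^0+S^\eta+\Delta_2$, where
$$\Delta_1=m^{-1/2}\sum_i\mathbb E(Y_i'-Y_i\mid Z_i),\qquad\Delta_2=q^{-1}\mathbb E\,\mathrm{Cov}(Y_1'\mid Z_1)-\Sigma^0.$$
Both $|Y_1|$ and $|Y_1-Y_1'|$ are nondecreasing functions of $|Y_1|$. So the product of their conditional means is at most the conditional mean of their product. It follows that
$$\mathbb E|\Delta_1|+|\Delta_2|\le Cq^{-1}\mathbb E|Y_1|^2\mathbf 1\{|Y_1|>\sqrt m\}\le Cm^{1-p/2}.\tag{14}$$

• **Reduction to a smooth function.** Fix a smooth function $\chi$ on symmetric matrices, with $0\le\chi\le1$, $\chi(0)=1$ and $\chi(y)=0$ for $|y|\ge1/(4A)$. Put
$$F_E(x,y)=\chi(y)\,\mathcal N(x,\Sigma^0+y)(E),$$
with $F_E=0$ where $\chi=0$. On the support of $\chi$, the matrix $\Sigma^0+y$ is at least $(4A)^{-1}\mathrm{Id}$. The derivatives of the Gaussian density with respect to its mean and covariance then have bounded $L^1$ norms. Hence the derivatives of $F_E$ up to order three are bounded by $C$, uniformly in $E$.

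On the event $\chi(S^\eta+\Delta_2)>0$, apply Bentkus's inequality conditionally on $\mathcal Z$. The expected error is at most $Cm^{-3/2}n\,\mathbb E|Y_1'|^3\le Cm^{-\kappa/2}$. Using (14) to remove $\Delta_1$ and $\Delta_2$, we get
$$\big|\mathbb P(W_n\in E)-\mathbb EF_E(S^\xi,S^\eta)\big|\le Cm^{-\kappa/2}+1-\mathbb EF_{\mathbb R^L}(S^\xi,S^\eta).\tag{15}$$
It therefore suffices to prove, for every $E$ including $\mathbb R^L$, that
$$\big|\mathbb EF_E(S^\xi,S^\eta)-\mathcal N(0,\Sigma_n)(E)\big|\le C\rho_n^*.\tag{16}$$
By (13), Lemma 2 applies to $\zeta_i=(\xi_i,\eta_i)$ with a larger constant in place of $A$. We have $e_n+\delta\le C\rho_n^*$, because $\delta=qm^{-1/2}$ and $n\delta^3=q^2m^{-1/2}$.

• **Proof of (16) for $\gamma\le2$.** Take $\Omega=0$ in Lemma 2, and note that $F_E(0,0)=\mathcal N(0,\Sigma^0)(E)$. By (12), replacing $\Sigma^0$ by $\Sigma_n$ costs at most $Cn\delta^2\le Cn\delta^\gamma$.

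• **Proof of (16) for $\gamma>2$.** Take $G=(G^\xi,0)$ with $G^\xi\sim\mathcal N(0,\mathrm{Cov}\,S^\xi)$. By (11), $\mathbb EF_E(G)=\mathcal N(0,\Sigma_n)(E)$. It remains to bound $\Omega-\Omega_n$, which consists of the covariance blocks involving $S^\eta$. Put
$$\omega=p-\frac pa-2=\frac{(p-1)(\gamma-2)}{\gamma-1}>0.$$
By (2), (13) and the substitution $u=z^p$,
$$|\Omega-\Omega_n|\le Cn\int_0^1u^{-1/a}\,\delta u^{-1/p}\min\Big(\delta u^{-1/p},\frac{u^{-2/p}}n\Big)du\le Cq\int_0^1z^{\omega-1}\min\Big(1,\frac1{z\sqrt m}\Big)dz.$$
The last integral is $O(m^{-1/2})$ if $\omega>1$, which is enough. It is $O(m^{-\omega/2})$ if $\omega<1$, and $O(m^{-1/2}(1+\log m))$ if $\omega=1$.

Put $\omega'=\omega(\kappa+1)/(p-1)\le\omega$. If $\omega=1$, then $p>3$ and $\omega'<1$. So for every $\omega\le1$,
$$|\Omega-\Omega_n|\le Cq\,m^{-\omega'/2}=C\,(n\delta^\gamma)^{\frac1{\gamma-1}}\,(m^{-\kappa/2})^{\frac{\gamma-2}{\gamma-1}}\le C\rho_n.$$
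The equality uses $n\delta^\gamma=q^{\gamma-1}m^{-(\gamma-2)/2}$, and the last inequality holds because the two exponents sum to one. This proves (16). □

**Corollary 1** *Under the assumptions of Theorem 2, suppose that $m\to\infty$, $Nh\to0$, $V_h\to V$ and $n\delta^\gamma\to0$. If $\gamma=2$, suppose also that $q\log n\to0$. Then $W_n\xrightarrow{\mathcal D}\mathcal N(0,V)$.*

**Proof.** We have $\rho_n^*\to0$; for $\gamma=3$, use $n\delta^3=q^{3/2}n^{-1/2}$. Also $\Sigma_n\to V$ by (11), (12) and Lemma 1(c). □

### 3.4 Optimality of the Rate and of the Threshold

The lower bounds already hold for the simplest covariance estimator. Take
$$L=1,\quad\lambda=0,\quad\psi=u_1u_2,\quad K=\tfrac14\mathbf 1_{[-1,1]^2},\quad t=(\tfrac14,\tfrac34),$$
with no measurement errors and with i.i.d. uniform times on $[0,1]$. Let $\mathcal P$ be the class of stationary sequences of centred $C^\infty$ curves, independent of the times, for which (H2)–(H5) hold whenever (H1) does. The target is $\theta=\mathrm{Cov}(X_1(t_1),X_1(t_2))$. The distance from $W_n$ to the nearest normal law is
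$$d(W_n)=\inf_{b\in\mathbb R,\ \sigma>0}\ \sup_x\Big|\mathbb P(W_n\le x)-\Phi\Big(\frac{x-b}\sigma\Big)\Big|.$$

**Theorem 3** *Let $a>0$ and $p>2$, and let $A$ exceed a constant depending only on $p$.*

*(a) For all $n,N,h$ satisfying (H1),*
$$\sup_{\mathcal P}d(W_n)\ge c\min(1,\rho_n).\tag{17}$$
*Hence $\sup_{\mathcal P}d(W_n)\asymp\min(1,\rho_n)$ when $\gamma\notin\{2,3\}$.*

*(b) Let $N=N_n$ and $h=h_n$ satisfy (H1), $m\to\infty$ and $\limsup n\delta^\gamma=\infty$. There is one process in $\mathcal P$, not depending on $n$, for which $W_n-c_n$ is not tight for any constants $c_n$.*

*(c) Under (H1), every estimator $\tilde\theta$ satisfies*
$$\sup_{\mathcal P}\mathbb P\big(\sqrt m\,|\tilde\theta-\theta|\ge c(n\delta^\gamma)^{1/\gamma}\big)\ge c.$$

By (c), no estimator is uniformly $\sqrt m$-consistent once $n\delta^\gamma\to\infty$.

**Proof.** • **Construction.** Let $\varphi$ be smooth, equal to one on $[\frac18,\frac38]$ and to zero on $[\frac58,\frac78]$. Let $\varsigma_i$ be fair signs and $P_j$ Poisson variables of mean $w$, all independent. For an integer $\ell\ge1$ and $M\ge0$, put
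$$X_i(\cdot)=\varsigma_i\{1+\Xi_i\varphi(\cdot)\},\qquad\Xi_i=M(P_{i-\ell+1}+\dots+P_i).$$
Then $Y_i=(1+\Xi_i)\nu_i/4$, $V_h\ge1/4$ and $\theta=1+M\ell w$. If $\ell w\le1$, then $\|\Xi_0\|_p\le C_pM(\ell w)^{1/p}$.

The past and the future at lag $j$ are conditionally independent given the Poisson variables they share. There are none if $j\ge\ell$. Otherwise they all vanish outside an event of probability at most $\ell w$, so every conditional probability given them has variance at most $\ell w$. Thus $\alpha(j)\le\ell w\mathbf 1\{j<\ell\}$, both for $Z_i=(\varsigma_i,\Xi_i)$ and for the records. The process therefore belongs to $\mathcal P$ if
$$\ell^{1+a}w\le1\quad\text{and}\quad M^p\ell w\le1.\tag{18}$$

Here $\nu_i$ is a product of two multinomial counts with cell probabilities $2h$. Hence $\mathbb E\nu_i=4q$ and
$$\mathrm{Var}\,\nu_i=4q\{1+4(N-2)h-4(4N-6)h^2\}\asymp q.\tag{19}$$
The first two moments also give $\mathbb P(\nu_i>0)\asymp q$. Put $\sigma_n^2=n\,\mathrm{Var}\,\nu_1\asymp m$ and $W^0=\sigma_n^{-1}\sum(\nu_i-4q)$. By the classical Berry–Esseen theorem, the distribution function of $W^0$ is within $C_1m^{-1/2}$ of $\Phi$.

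The variable $W_n$ is an affine function of $W^0+\Delta$, with positive slope of order one, where
$$\Delta=\frac M{\sigma_n}\sum_{j=2-\ell}^nP_jD_j,\qquad D_j=\sum_{\substack{j\le i<j+\ell\\1\le i\le n}}\nu_i.$$

• **A criterion.** Let $\varepsilon>0$ be a small absolute constant, and choose $R>0$ with $\Phi(1-R)\le\varepsilon$. Put $J_0=\#\{j:D_j>0\}$ and $J_1=\#\{j:MD_j\ge R\sigma_n\}$. We claim that $d(W_n)\ge\varepsilon\Lambda$ for any number $\Lambda$ such that
$$\Lambda\le\varepsilon,\qquad C_1m^{-1/2}\le\varepsilon\Lambda,\qquad\mathbb E|wJ_l-\Lambda|\le\varepsilon\Lambda\quad(l=0,1).\tag{20}$$
Given the times, the event $\Delta>0$ has probability at most $1-e^{-wJ_0}$, and the event $\Delta\ge R$ has probability at least $1-e^{-wJ_1}$. Both bounds are within $2\varepsilon\Lambda$ of $\Lambda$ in $L^1$. Also
$$\{x-R<W^0\le x,\ \Delta\ge R\}\subset\{W^0\le x<W^0+\Delta\}\subset\{W^0\le x,\ \Delta>0\}.$$
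So, for $x\in\{-1,0,1\}$ and with an absolute implied constant,
$$\mathbb P(W^0+\Delta\le x)=(1-\Lambda)\Phi(x)+O(\varepsilon\Lambda).$$
If a normal distribution function $\Phi_1$ were within $\varepsilon\Lambda$ of these three values, then
$$\Phi^{-1}(\Phi_1(x))=x-\Lambda\,\Phi(x)/\Phi'(x)+O(\varepsilon\Lambda),\qquad x\in\{-1,0,1\}.$$
The left side is affine in $x$, so its second difference is zero. The second difference of the right side is $-\Lambda\sqrt{2\pi}(\sqrt e-1)+O(\varepsilon\Lambda)$. This is a contradiction for small $\varepsilon$, and the claim follows.

• **Proof of (a).** For $M=0$, the variable $W^0$ has variance one and lies on a lattice of span $1/\sigma_n$. By Chebyshev's inequality it has an atom of mass at least $c\min(1,m^{-1/2})$. This proves (17) whenever $\min(1,\rho_n)\le C_2m^{-1/2}$, where the large constant $C_2$ will be chosen last.

Assume now that $\min(1,\rho_n)>C_2m^{-1/2}$. Then $m>C_2^2$, $\delta\le1$ and $\rho_n\le2(m^{1-p/2}+n\delta^\gamma)$. With $\ell_0=\delta^{-p/(a+p)}$, direct calculation gives
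$$n\delta^\gamma=n\ell_0^{-1-a}=m^{1-p/2}(\ell_0q)^{p-1}.\tag{21}$$
Let $C_3\ge1$ be another large constant.

*Case $\ell_0q\le C_3$.* By (21), $\rho_n\le Cm^{1-p/2}$. Take
$$\ell=1,\qquad M=R\sigma_n,\qquad w=c'm^{-p/2},\qquad\Lambda=wn\,\mathbb P(\nu_1>0)\asymp m^{1-p/2}.$$
For small $c'$, (18) holds and $\Lambda\le\varepsilon$. The count $J_0=J_1$ is binomial with mean of order $m$, so $\mathbb E|wJ_l-\Lambda|\le C\Lambda m^{-1/2}$.

*Case $\ell_0q>C_3$.* By (21), $\rho_n\le4n\delta^\gamma$. Take
$$\ell=\lceil\ell_0\rceil,\qquad M=\frac{R\sigma_n}{2\ell q}\le C\ell^{a/p},\qquad w=c'\min(\ell^{-1-a},n^{-1}),\qquad\Lambda=nw.$$
Again (18) holds and $\Lambda\le\varepsilon$ for small $c'$. For $1\le j\le n-\ell+1$, the variable $D_j$ has mean $4\ell q$ and variance at most $C\ell q$. Hence $\mathbb P(D_j<2\ell q)\le C/(\ell q)$. Since $J_1\le J_0\le n+\ell$ and $\ell/n\le2m^{-1/2}$,
$$\mathbb E|J_l/n-1|\le 6m^{-1/2}+C/(\ell q).\tag{22}$$

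Choose $C_3$ so that the last term of (22) is at most $\varepsilon/2$. In both cases $\Lambda\ge c\min(1,\rho_n)\ge cC_2m^{-1/2}$, with $c$ independent of $C_2$. For large $C_2$, all of (20) holds, and (17) follows. The two-sided statement then follows from Theorem 2.

• **Proof of (b).** Take a subsequence $n_l$ along which $n\delta^\gamma\to\infty$. Let $\Xi^{(l)}$ be independent processes as above, with the following parameters evaluated at $n=n_l$:
$$\ell_l=\lceil\ell_0\rceil,\qquad w_l=1/n_l,\qquad M_l=\frac{l\sigma_n}{2\ell_lq}\le Cl\,\ell_l^{a/p}.$$
By (21), the subsequence can be chosen so sparse that $\sum_l\ell_l^{1+a}w_l\le1$ and $\sum_lM_l(\ell_lw_l)^{1/p}\le1$. Put $\Xi=\sum_l\Xi^{(l)}$. Then $\|\Xi_0\|_p\le C_p$, and the argument with shared variables gives
$$\alpha(j)\le\sum_{l:\,\ell_l>j}\ell_lw_l\le j^{-a}.$$
So the resulting process is in $\mathcal P$.

At $n=n_l$, condition on the times and on all components except $\Xi^{(l)}$. The contribution of $\Xi^{(l)}$ to $\Delta$ is zero with probability at least $e^{-2}$. It is at least $l$ with probability at least $1-e^{-J_1/n}$, where $J_1=\#\{j:D_j\ge2\ell_lq\}$. By (21), $\ell_lq\to\infty$, so (22) gives $J_1/n\to1$ in probability. Thus $W^0+\Delta$ falls in any given interval of length less than $l$ with probability at most $1-e^{-2}+o(1)$. This excludes tightness under every centring.

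• **Proof of (c).** Compare the process with $M=0$ to the one with $\ell=\lfloor n^{1/(1+a)}\rfloor$, $w=1/n$ and $M=\ell^{a/p}$, which satisfies (18). Their targets differ by
$$M\ell w\ge cn^{1/\gamma-1}=cm^{-1/2}(n\delta^\gamma)^{1/\gamma}.$$
Under the second process, $\Xi_1=\dots=\Xi_n=0$ with probability at least $e^{-2}$. Given that event, the data have the law of the first process. So, under one of the two processes, $\tilde\theta$ errs by at least half the difference with probability at least $e^{-2}/2$. □

### 3.5 Smooth Functions of Kernel Averages

Under (H6), put
$$\theta=\partial^\lambda\mu(t),\qquad\beta_n=b_n(\mathbb E\hat\Theta_n-\theta),\qquad\mathbf B=(-1)^k\sum_{|l|=k}\frac{\partial^l\mu(t)}{l!}\int v^lK(v)\,dv.$$
Let $H:\mathbb R^L\to\mathbb R$ be measurable and of class $C^2$ near $\theta$, and put $D=\nabla H(\theta)$. The last result strengthens Theorem 4 of Soro et al. (2018), read with the corrections given in Section 2.

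**Theorem 4** *Assume (H6).*

*(a) Under the assumptions of Theorem 1 or of Corollary 1, if $b_n\to\infty$ and $\sqrt m\,h^k\to c_0<\infty$, then*
$$b_n\{H(\hat\Theta_n)-H(\theta)\}\xrightarrow{\mathcal D}\mathcal N\big(c_0D\cdot\mathbf B,\ D^TVD\big).$$

*(b) Under the assumptions of Theorem 2, if $D\ne0$ and $|\beta_n|\le A$, then*
$$\sup_y\left|\mathbb P\big(b_n\{H(\hat\Theta_n)-H(\theta)\}\le y\big)-\Phi\Big(\frac{y-D\cdot\beta_n}{\sqrt{D^T\Sigma_nD}}\Big)\right|\le C\big(\rho_n^*+b_n^{-1}\big),$$
*where $C$ also depends on $H$ and $\theta$. For $\lambda=0$, the term $b_n^{-1}$ can be omitted.*

The rate in (b) refers to the finite-sample bias $\beta_n$ and covariance $\Sigma_n$, and not to their limits.

**Proof.** (a) We have $\mathbb E\hat\Theta_n=h^{-|\lambda|}\int\mu(t-hv)K(v)\,dv$. Taylor's formula and (H6) give $\beta_n=\sqrt m\,h^k(\mathbf B+o(1))\to c_0\mathbf B$. Since $b_n(\hat\Theta_n-\theta)=W_n+\beta_n$, the delta method applies.

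(b) For $|x|\le cb_n$,
$$\big|b_n\{H(\theta+x/b_n)-H(\theta)\}-D\cdot x\big|\le\tau|x|^2,\qquad\tau=C/b_n.$$
The three sets
$$\{|x|\le cb_n\},\qquad\{D\cdot x+\tau|x|^2\le y\},\qquad\{D\cdot x-\tau|x|^2>y\}$$
are convex. On each of them, Theorem 2 allows us to replace $W_n+\beta_n$ by $G\sim\mathcal N(\beta_n,\Sigma_n)$ at a cost $C\rho_n^*$. The quantity to be bounded is therefore at most
$$C\rho_n^*+\mathbb P(|G|>cb_n)+\sup_y\mathbb P\big(|D\cdot G-y|\le\tau|G|^2\big).$$
The second term is $O(1/b_n)$ by Markov's inequality.

For the third term, note that the density of $G$ is at most $Ce^{-c|x|^2}$. In the shell $j\le|x|<j+1$, the event lies in a slab of width $C\tau(j+1)^2$, so it has volume at most $C\tau(j+1)^{L+1}$. Summing over $j$ gives $O(\tau)$.

Finally, if $\lambda=0$ and $m\ge1$, then $b_n^{-1}=m^{-1/2}\le\rho_n^*$. If $m<1$, the bound is trivial. □

## References

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory of Probability and Its Applications*, 49, 311–323.

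Cai, L., Li, W., & Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Doukhan, P., Massart, P., & Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 30, 63–82.

Jirak, M. (2016). Berry–Esseen theorems under weak dependence. *Annals of Probability*, 44, 2024–2063.

Kuffner, T. A., Lee, S. M. S., & Young, G. A. (2019). Block bootstrap optimality for density estimation with dependent data. arXiv:1909.02662.

Longla, M., & Peligrad, M. (2018). New robust confidence intervals for the mean under dependence. arXiv:1801.00175.

Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 29, 587–597.

Rio, E. (1995a). About the Lindeberg method for strongly mixing sequences. *ESAIM: Probability and Statistics*, 1, 35–61.

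Rio, E. (1995b). A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Annals of Probability*, 23, 918–937.

Rubín, T., & Panaretos, V. M. (2020). Sparsely observed functional time series: estimation and prediction. *Electronic Journal of Statistics*, 14, 1137–1210.

Soro, B., Hili, O., & Diagana, Y. (2018). Asymptotic properties for weighted averages of longitudinal dependent data. *International Journal of Statistics and Probability*, 7(6). doi:10.5539/ijsp.v7n6p100.

Soro, B., Hili, O., & Niang, S. (2017). Asymptotic properties of longitudinal weighted averages for strongly mixing data. *Journal of Mathematics Research*, 9(2). doi:10.5539/jmr.v9n2p65.

Volkonskii, V. A., & Rozanov, Y. A. (1959). Some limit theorems for random functions I. *Theory of Probability and Its Applications*, 4, 178–197.

Yao, F. (2007). Asymptotic distributions of nonparametric regression estimators for longitudinal or functional data. *Journal of Multivariate Analysis*, 98, 40–56.

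Zhang, X., & Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Annals of Statistics*, 44, 2281–2321.
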